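# A Short Proof of Low-Rank Recovery by Iterative Reweighted Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recovery theorem of Mohan and Fazel for the IRLS-1 algorithm says that, under a null space property, the iterates converge to the unique low-rank solution of an affine system whenever the regularization parameter tends to zero. The usual route to such a theorem is through an auxiliary functional and a reverse triangle inequality for the nuclear norm. We give a complete proof that uses neither. Expanding one square shows that the nuclear norms of the iterates converge. Two triangle inequalities show that a low-rank solution has smaller nuclear norm than any other solution. Together, these facts leave room for only one cluster point. A separate short argument lowers the order of the null space property from $2K$ to $K$.**

## I. Introduction and motivation

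Given a linear map $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ and a vector $b$ in its range, the *Affine Rank Minimization Problem* (ARMP) asks for a solution of $\mathcal A(X)=b$ of least rank. Its standard convex relaxation is

$$
\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&\mathcal A(X)=b,\end{array}\tag{1}
$$

where $\|X\|_*$ is the sum of the singular values of $X$. On diagonal matrices these two problems become sparse recovery and $\ell_1$ minimization.

Daubechies et al. [2] analyzed Iterative Reweighted Least Squares (IRLS) for sparse recovery under a Null Space Property (NSP). Matrix versions are due to Mohan and Fazel [6] and Fornasier et al. [3]. Our subject is the recovery theorem for IRLS-1, [6, Theorem II.7]. The proof printed there treats the case in which the algorithm stops after finitely many steps, and full convergence analyses appear in [3], [7]. Aravkin et al. [1] simplified the vector analysis while modifying the regularization rule. Recently Kümmerle et al. [4] obtained linear rates for variants of the matrix algorithm.

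The argument of [2], on which the matrix analyses are modeled, has two main tools. The first is a functional of the iterate, the weight and the regularization parameter, which decreases under alternating minimization. The second is a reverse triangle inequality for arbitrary solutions $Z,Z'$,

$$
\|Z'-Z\|_*\le\frac{1+\delta}{1-\delta}\Big(\|Z'\|_*-\|Z\|_*+2\sum_{i>K}\sigma_i(Z)\Big).\tag{2}
$$

The vector proof in [1] dispenses with the weight variable but still relies on the analogue of (2). For matrices, (2) is obtained from a block decomposition and a bound on diagonal blocks [6], or from Mirsky's inequality $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*$ (see [5], [9]).

We remove both tools. The proof never estimates the distance between two iterates, or between an iterate and the limit. It shows only that all cluster points have the same nuclear norm, and that one of them is the sole solution with that norm. The linear algebra required is the singular value decomposition (SVD), the triangle inequality, and monotonicity of eigenvalues in the semidefinite order.

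Several ingredients come from earlier work. The decreasing quantity and the extraction of a low-rank cluster point go back to [2], [6], and [1] works with that quantity directly in the vector case. Exact recovery by (1) under NSP is well known [8], [10]. Our proof of it adapts a splitting that Oymak et al. [9, Theorem 3] used for Schatten-$p$ quasi-norms.

Section II contains the entire proof. Section III, which is not needed for the theorem, weakens its hypotheses, and Section IV concludes.

## II. IRLS-1 for ARMP

### Notation

We write $\mathcal F(b)$ for the solution set of $\mathcal A(X)=b$, assumed nonempty, and $\mathcal N(\mathcal A)$ for the null space of $\mathcal A$. Singular values $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ are padded with zeros, and

$$
s_L(Z)=\sigma_1(Z)+\dots+\sigma_L(Z).
$$

If $P$ is an orthogonal projection, then $(ZP)(ZP)^T\preceq ZZ^T$, so $\sigma_i(ZP)\le\sigma_i(Z)$ for all $i$. Hence $\|ZP\|_*\le\|Z\|_*$ and, since $\operatorname{rank}ZP\le\operatorname{rank}P$,

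$$
\|ZP\|_*\le s_L(Z)\qquad\text{if }\operatorname{rank}P\le L.\tag{3}
$$

### A. The IRLS-1 algorithm

Fix an integer $K\ge1$ and a number $N>0$. Table I gives the algorithm of [6], with the regularization rule used in its recovery theorem.

> Start from $X^0=0$ and $\gamma^0>0$. For $k=0,1,2,\dots$, as long as $\gamma^k>0$, compute
>
> 1) $W^k=\big((X^k)^TX^k+\gamma^kI\big)^{-1/2}$,
> 2) $X^{k+1}=\arg\min_{X\in\mathcal F(b)}\operatorname{Tr}(W^kX^TX)$,
> 3) $\gamma^{k+1}=\min\{\gamma^k,\ \sigma_{K+1}(X^{k+1})/N\}$.

TABLE I. IRLS-1

If $\gamma^k=0$, the algorithm stops, and we set $X^l=X^k$ and $\gamma^l=0$ for all $l>k$. Step 3 gives

$$
\gamma^k\to0\quad\Longrightarrow\quad\liminf_{k\to\infty}\sigma_{K+1}(X^k)=0.\tag{4}
$$

Indeed, if the algorithm stops, its last iterate has $\sigma_{K+1}=0$. Otherwise $\gamma^k<\gamma^{k-1}$ for infinitely many $k$, and $\sigma_{K+1}(X^k)=N\gamma^k$ for each of them.

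The first lemma needs no assumption on $\mathcal A$.

**Lemma II.1.** *If $\gamma^k\to0$, then $\|X^k\|_*$ converges to a finite limit.*

*Proof:* Put $S_k=((X^k)^TX^k+\gamma^kI)^{1/2}$. Let $k\ge1$ and $\gamma^k>0$, so that $W^k=S_k^{-1}$. Since $X^k$ is a candidate in step 2 and $\gamma^{k+1}\le\gamma^k$,

$$
\operatorname{Tr}(W^kS_{k+1}^2)\le\operatorname{Tr}(W^kS_k^2)=\operatorname{Tr}S_k.
$$

Therefore

$$
\begin{aligned}
0&\le\operatorname{Tr}\big[(S_{k+1}-S_k)W^k(S_{k+1}-S_k)\big]\\
&=\operatorname{Tr}(W^kS_{k+1}^2)-2\operatorname{Tr}S_{k+1}+\operatorname{Tr}S_k\\
&\le2(\operatorname{Tr}S_k-\operatorname{Tr}S_{k+1}).
\end{aligned}
$$

After a stop, $S_k$ is constant. Thus the nonnegative sequence $(\operatorname{Tr}S_k)_{k\ge1}$ is nonincreasing, and so it converges. Finally, $\operatorname{Tr}S_k=\sum_{i=1}^n\sqrt{\sigma_i(X^k)^2+\gamma^k}$ differs from $\|X^k\|_*$ by at most $n\sqrt{\gamma^k}$. ■

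### B. Recovery under the Null Space Property

We use the hypothesis of [6, Definition II.4].

**Definition II.2.** *Let $L\le\min\{m,n\}$. The map $\mathcal A$ has* NSP of order $L$ with constant $\delta>0$ *if*

$$
\|UU^THVV^T\|_*\le\delta\,\|H-UU^THVV^T\|_*
$$

*for all $H\in\mathcal N(\mathcal A)$ and all $U\in\mathbb R^{m\times L}$, $V\in\mathbb R^{n\times L}$ with orthonormal columns.*

Choosing the leading singular vectors of $H$ for $U$ and $V$ gives $s_L(H)\le\delta(\|H\|_*-s_L(H))$. So NSP of order $2K$ with $\delta<1$ implies

$$
2s_{2K}(H)<\|H\|_*\qquad\text{for all }H\in\mathcal N(\mathcal A)\setminus\{0\}.\tag{5}
$$

This is the only consequence of NSP that we need.

**Lemma II.3.** *Assume (5), and let $X\in\mathcal F(b)$ have rank at most $K$. Then $\|Y\|_*>\|X\|_*$ for every other $Y\in\mathcal F(b)$.*

*Proof:* Let $H=Y-X$. Write $Y=Y_1+Y_2$, where $Y_1$ consists of the first $K$ terms of an SVD of $Y$. Then $\|Y_1\|_*=s_K(Y)$ and $\|Y_1\|_*+\|Y_2\|_*=\|Y\|_*$.

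Let $P$ be the orthogonal projection onto the row space of $X$, and $P'$ the one onto the sum of the row spaces of $X$ and $Y_1$. Their ranks are at most $K$ and $2K$, and

$$
X=YP-HP,\qquad H=Y_2(I-P')+HP'.
$$

The triangle inequality and (3) give

$$
\|X\|_*\le\|Y_1\|_*+s_K(H),\qquad \|H\|_*\le\|Y_2\|_*+s_{2K}(H).
$$

Adding these and applying (5),

$$
\|Y\|_*-\|X\|_*\ge\|H\|_*-2s_{2K}(H)>0.\qquad■
$$

We can now prove the recovery theorem. The phrase "rank $K$" in [6] is understood as rank at most $K$, as the case $b=0$ requires.

**Theorem II.4** ([6, Theorem II.7])**.** *Suppose that $\mathcal A$ has NSP of order $2K$ with $\delta<1$ and that $\gamma^k\to0$. Then the iterates of IRLS-1 converge to a matrix $\bar X\in\mathcal F(b)$ of rank at most $K$. This matrix is the unique minimizer of (1), and the only matrix of rank at most $K$ in $\mathcal F(b)$.*

*Proof:* By Lemma II.1, $\|X^k\|_*$ tends to some $c$. So the iterates are bounded, and every cluster point lies in $\mathcal F(b)$ and has nuclear norm $c$. By (4) and the continuity of $\sigma_{K+1}$, some cluster point $\bar X$ has rank at most $K$.

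By Lemma II.3, every other point of $\mathcal F(b)$ has nuclear norm greater than $c$. Hence $\bar X$ is the unique minimizer of (1) and the only cluster point, so the bounded sequence $X^k$ converges to it. Any solution of rank at most $K$ minimizes (1) by the same lemma, and therefore equals $\bar X$. ■

*Remark.* The proof of [6, Lemma II.5] applies the inequality $\|\mathcal P_T(H)\|_*\le\delta\|\mathcal P_{T^\perp}(H)\|_*$ to subspaces $T$ other than those in the definition. For these, $\mathcal P_{T^\perp}(H)=(I-UU^T)H(I-VV^T)$, where $U$ and $V$ have $K$ orthonormal columns. Theorem II.4 also holds under that reading of NSP. Take the left singular vectors of $H$ with indices $1,\dots,K$ for $U$, and the right singular vectors with indices $K+1,\dots,2K$ for $V$. Then $\mathcal P_T(H)$ consists of the first $2K$ terms of the SVD of $H$, and (5) follows again.

## III. Recovery under weaker hypotheses

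### A. Null Space Property of order $K$

Problem (1) recovers every matrix of rank at most $K$ exactly when

$$
2s_K(H)<\|H\|_*\qquad\text{for all }H\in\mathcal N(\mathcal A)\setminus\{0\};\tag{6}
$$

see [8] and [9, Lemma 4]. Sufficiency rests on the known inequality below, which is usually deduced from Mirsky's theorem. We prove it directly, so that no such theorem is needed at order $K$ either. Write $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The SVD shows that $|\langle Q,Z\rangle|\le\|Z\|_*$ for orthogonal $Q$, and the proof consists of one choice of $Q$.

**Lemma III.1.** *Let $X,H\in\mathbb R^{m\times n}$ with $\operatorname{rank}X\le K\le\min\{m,n\}$. Then*

$$
\|X+H\|_*\ge\|X\|_*+\|H\|_*-2s_K(H).
$$

*Proof:* Padding with zeros, we may assume that both matrices are $d\times d$. Multiplying both on the left by an orthogonal matrix, we may also assume $H\succeq0$, so that $\langle I,H\rangle=\|H\|_*$.

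Write an SVD $X=U\Sigma V^T$ with $U,V\in\mathbb R^{d\times K}$. Choose $B\in\mathbb R^{d\times(d-K)}$ with orthonormal columns such that $B^T(U-V)=0$. The square matrices $[V\ B]$ and $[U\ B]$ have the same Gram matrix. By polar decomposition, there is an orthogonal $Q$ with $QV=U$ and $QB=B$.

The first equation gives $\langle Q,X\rangle=\|X\|_*$. The second gives $I-Q=(I-Q)P$, where $P=I-BB^T$ is an orthogonal projection of rank $K$. Hence

$$
\begin{aligned}
\|X+H\|_*\ge\langle Q,X+H\rangle
&=\|X\|_*+\|H\|_*-\langle I-Q,HP\rangle\\
&\ge\|X\|_*+\|H\|_*-2\|HP\|_*,
\end{aligned}
$$

and (3) finishes the proof. ■

**Theorem III.2.** *For $K\le\min\{m,n\}$, Theorem II.4 holds with (6) in place of NSP of order $2K$.*

*Proof:* Lemma III.1 and (6) give the conclusion of Lemma II.3. The proof of Theorem II.4 uses NSP only through that conclusion. ■

### B. Matrix completion and inexact steps

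NSP fails for matrix completion, because an unobserved entry gives a rank-one matrix in $\mathcal N(\mathcal A)$. Since our convergence argument does not use (2), it still applies to individual instances.

**Theorem III.3.** *Suppose that $X^\star$ is both the unique minimizer of (1) and the only matrix of rank at most $K$ in $\mathcal F(b)$. If $\gamma^k\to0$, then $X^k\to X^\star$. This remains true if, for $k\ge1$, step 2 returns any point of $\mathcal F(b)$ at which $\operatorname{Tr}(W^kX^TX)$ is no larger than at $X^k$.*

*Proof:* Lemma II.1 and (4) use no other property of step 2. As before, the iterates are bounded, all cluster points are feasible and have equal nuclear norm, and one of them has rank at most $K$. That one is $X^\star$. Every cluster point therefore minimizes (1), and so equals $X^\star$. ■

## IV. Summary and Future Work

The recovery theorem for IRLS-1 follows from two independent facts: the nuclear norms of the iterates converge, and a low-rank solution is a strict minimizer of the nuclear norm. The first takes one expanded square and the second two triangle inequalities. No minimization over weights, block matrix inequality or stability estimate is required.

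As in [6], the condition $\gamma^k\to0$ is a hypothesis, and no rate is asserted. The vector examples of [1] show that NSP alone need not ensure recovery under a rule of this kind. It would be interesting to know whether the linear rates of [4] also admit a comparably short proof.
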